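\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\define}[1]{{\bf\boldmath #1}}

\begin{document}

\title{Persistent Homology via Flat Ellipsoids:\\ When Do the True Bars Get Longer?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rips-type ellipsoid complex replaces the balls around sample points by ellipsoids that are flattened by a factor $q$ in the normal directions. In experiments this lengthens the bars that belong to the homology of the sampled manifold. We ask whether the gain grows without bound as $q\to\infty$, and we find a sharp dimension threshold. For a generic closed $m$-manifold in $\R^n$, every nonzero class of degree $j$ survives for a time linear in $q$, provided that $n+j>4m$. Whenever $n+j\le 4m$, there is a manifold with an open set of embeddings on which the death time of such a class stays bounded. In top degree the threshold is therefore $n=3m+1$. If $n\le 2m$, the death times of a generic embedding are all bounded. We also show that births are delayed very little: ellipsoids of radius $\eps$ and thickness of order $\eps^3$ still recover the homotopy type, and the exponent $3$ is optimal. Above the threshold, a sample of spacing $h$ with its tangent spaces thus yields true bars whose death-to-birth ratio is at least of order $h^{-3}$, against at most $h^{-1}$ for the Rips complex.
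\end{abstract}

\tableofcontents

\section*{Introduction}

A dense sample of a manifold determines approximate tangent spaces as well as distances. Breiding et al.~\cite{BKSW} proposed to use them in persistent homology by growing ellipsoids in place of balls. Canova et al.~\cite{CKMRZ} developed this idea into the \emph{Rips-type ellipsoid complex} $E^q_\eps(X)$ of a point cloud $X$. Each point carries an ellipsoid with tangent semi-axes $\eps$ and normal semi-axes $\eps/q$, and points span a simplex when their ellipsoids meet pairwise. They prove a stability theorem and the inclusions
\[
R_{\eps/q}(X)\subset E^q_\eps(X)\subset R_\eps(X),
\]
where $R_\eps$ is the Rips complex with edges of length at most $2\eps$. They also observe in experiments that the bars of the true homology classes are longer than in the Rips barcode.

These inclusions allow the death of a class to be postponed by any factor between $1$ and $q$. We ask which end of this range is the right one. \emph{Can the true bars be made arbitrarily long by flattening the ellipsoids?} For the unit circle in the plane they cannot: its fundamental class dies before $\eps=\sqrt3$ for every $q$ (Example~\ref{ex:circle}). After a small generic perturbation of the circle in $\R^4$, however, the class lives for a time linear in $q$. For a closed $m$-manifold in $\R^n$ and homology in degree $j\le m$, we prove the following.
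\begin{itemize}
\item If $n+j>4m$, then for a generic embedding the death time of every nonzero class is linear in $q$. This fails for every triple with $n+j\le4m$, where some manifold has an open set of embeddings with a bounded death time. If $n\le2m$, bounded death times are generic, and for hypersurfaces there are no exceptions (Theorem~\ref{thm:main}).
\item For closed curves in $\R^3$, bounded and linear growth both occur on open sets (Proposition~\ref{prop:curves}).
\item In every codimension, ellipsoids of radius $\eps$ and thickness of order $\eps^3$ recover the homotopy type from a sample of spacing comparable to $\eps$ (Theorem~\ref{thm:recon}). In general the thickness cannot be of smaller order (Remark~\ref{rem:sharp}).
\item If $n+j>4m$ and the embedding is generic, a sample of spacing $h$ with tangent errors at most $\theta$ has, for large $q$, true bars with death-to-birth ratio at least of order $1/(h\theta+h^3)$ (Theorem~\ref{thm:bars}). If $n\le 2m$, then generically no choice of $q$ improves on the order $1/h$ (Corollary~\ref{cor:ratio}).
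\end{itemize}

The closest earlier guarantee is due to Kali\v{s}nik and Le\v{s}nik~\cite{KL}. They show that a union of tangent ellipsoids deformation retracts onto the manifold, for samples much sparser than ours. Their ellipsoids cover the manifold and have axis ratio at most $\sqrt3$. We treat the flag complex with unbounded axis ratio, where the ellipsoids need not cover the manifold. We know of no earlier estimate for the growth of the bars in $q$ beyond the inclusions above. A different way to use tangent spaces, by adding them to the data as extra coordinates, is studied in~\cite{Tin,Gang}.

Our question is related to \emph{totally skew embeddings}, in which no two tangent spaces meet or contain parallel lines. Ghomi and Tabachnikov~\cite{GT} showed that these are dense for $n\ge4m+1$, and Norfolk~\cite{Nor} found a third-order local criterion for them. It is not hard to see that a totally skew embedding has linear growth. The main point of Theorem~\ref{thm:main} is that degree $j$ needs exactly $j$ fewer dimensions, although tangent spaces may then meet along whole families of pairs.

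Section~\ref{sec:prelim} defines the death time of a true class. Section~\ref{sec:birth} treats births and reconstruction, and Section~\ref{sec:death} proves the dimension threshold. Section~\ref{sec:samples} combines the two for finite samples. The general position arguments are collected in the Appendix.

\section{Preliminaries: Ellipsoid Filtrations and True Classes}\label{sec:prelim}

Throughout, $\M$ is a closed smooth manifold of dimension $m\ge1$, not necessarily connected. When a smooth embedding $f\colon\M\to\R^n$ is fixed, we identify $\M$ with its image and write $T_x\subset\R^n$ for the linear tangent space at $x$. A property is \define{generic} if it holds on an open dense set of embeddings in the $C^\infty$ topology. Homology is reduced, with coefficients in an arbitrary field, and $\beta_j=\dim H_j(\M)$. Constants $c,C>0$ may depend on the embedding and on $j$, but never on $q$ or on the sample.

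Let $P_V$ be the orthogonal projection onto a linear $m$-plane $V$. For $q\ge1$ set
\[
\|v\|_{V,q}=\bigl(\|P_Vv\|^2+q^2\|v-P_Vv\|^2\bigr)^{1/2}.
\]

\begin{definition}
An \define{$(h,\theta)$-sample} is a finite set $X\subset\M$ with an $m$-plane $V_x$ for each $x\in X$, such that every point of $\M$ is within distance $h$ of $X$ and $\|P_{V_x}-P_{T_x}\|\le\theta$ in operator norm. An \define{$h$-net} is an $(h,0)$-sample whose points are at least $h$ apart.
\end{definition}

\begin{definition}[Ellipsoid Complex~\cite{CKMRZ}]
Let $X$ be a sample, or let $X=\M$ with $V_x=T_x$. The ellipsoids at $x,y\in X$ first meet at the scale
\[
e_q(x,y)=\min_{z\in\R^n}\max\bigl(\|z-x\|_{V_x,q},\ \|z-y\|_{V_y,q}\bigr).
\]
The complex $E^q_\eps(X)$ is the flag complex on $X$ whose edges are the pairs with $e_q(x,y)\le\eps$.
\end{definition}

For fixed $q$, the number $e_q$ depends continuously on the two points and the two planes. It is nondecreasing in $q$ and satisfies
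\begin{equation}\label{eq:basic}
\tfrac12\|x-y\|\le e_q(x,y)\le\tfrac q2\|x-y\|,\qquad e_q(x,y)\ge\tfrac q2\dist(x+V_x,\,y+V_y).
\end{equation}
The last inequality holds because the ellipsoid at $x$ lies within $\eps/q$ of $x+V_x$. On the other hand, if $x+V_x$ and $y+V_y$ share a point $z$, then $e_q(x,y)\le\max(\|z-x\|,\|z-y\|)$ for all $q$.

We compute simplicial homology with ordered chains. Recall that two vertex maps $g,g'$ send a cycle to homologous cycles if $g(\sigma)\cup g'(\sigma)$ is a simplex for each simplex $\sigma$ of the cycle. We refer to this as \emph{contiguity}.

To follow a class of $\M$ through the filtration we use the classical construction of Vietoris. Let $U\subset\M\times\M$ be a symmetric neighborhood of the diagonal $\Delta$, and let $\Cl(U)$ be the flag complex on $\M$ with edges in $U$. For every $\delta>0$, the singular simplices of diameter at most $\delta$ compute $H_j(\M)$~\cite[Proposition~2.21]{Hat}. For small $\delta$, sending such a simplex to its list of vertices is a chain map, which induces
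\[
\iota_U\colon H_j(\M)\to H_j(\Cl(U)).
\]
This map depends neither on $\delta$ nor on the embedding, and it is compatible with enlarging $U$. Taking $U=\{e_q\le\eps\}$ gives a map $\iota^q_\eps\colon H_j(\M)\to H_j(E^q_\eps(\M))$ for each $\eps>0$.

\begin{definition}[Death Time]
The \define{death time} of $\alpha\in H_j(\M)$ is $d_q(\alpha)=\inf\{\eps>0\mid\iota^q_\eps(\alpha)=0\}$.
\end{definition}

The death time is nondecreasing in $q$, and \eqref{eq:basic} gives $d_q(\alpha)\le q\diam(\M)/2$. Linear growth is thus the fastest possible.

\begin{example}\label{ex:circle}
Take two points of the unit circle in $\R^2$ at angular distance $2\varphi$. Their ellipses are mirror images, so they meet exactly when they reach the mirror. This gives $e_q=(\cot^2\varphi+q^{-2})^{-1/2}$, and the filtration is a reparametrized Rips filtration. The fundamental class dies at $2\varphi=2\pi/3$~\cite{AA}. Hence $d_q=\sqrt3\,q/\sqrt{q^2+3}$.
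\end{example}

Now let $X$ be an $(h,\theta)$-sample, let $\pi\colon\M\to X$ be a nearest point map, and put
\[
b_q(X)=\max\{e_q(x,y)\mid x,y\in X,\ \|x-y\|\le3h\}.
\]

\begin{lemma}[True Classes in a Sample]\label{lem:sample}
For $\eps\ge b_q(X)$ there are linear maps $\pi_*\colon H_j(\M)\to H_j(E^q_\eps(X))$, compatible with increasing $\eps$. If $U$ contains all pairs at distance at most $3h$ and all edges of $E^q_\eps(X)$, then $\pi_*$ followed by the inclusion into $\Cl(U)$ equals $\iota_U$.
\end{lemma}
\begin{proof}
Send a singular simplex of diameter at most $h$ with vertex list $\sigma$ to $\pi(\sigma)$. The set $\sigma\cup\pi(\sigma)$ has diameter at most $3h$. So we obtain a chain map into $E^q_\eps(X)$, and the last claim follows by contiguity.
\end{proof}

\begin{remark}
For fixed $q$ and $\theta=0$, the scale at which $\pi_*\alpha$ vanishes tends to $d_q(\alpha)$ as $h\to0$. Indeed, fix $\eps>0$ and let $h\le 2\eps/(3q)$. If $\pi_*\alpha=0$ at scale $\eps$, then $\iota^q_\eps\alpha=0$ by Lemma~\ref{lem:sample}. Conversely, by uniform continuity of $e_q$, the map $\pi$ sends a bounding chain in $E^q_\eps(\M)$ to one in $E^q_{\eps+o(1)}(X)$. Thus $d_q$ is the death time seen by dense samples.
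\end{remark}

\section{Birth Times of True Classes}\label{sec:birth}

A later death is of little use if the birth is delayed by the same factor. In this section we show that the delay is much smaller.

\subsection{A Cubic Estimate for Short Edges}

Over a distance $L$, a manifold moves away from its tangent space by an amount of order $L^2$. The tangent spaces at the two ends of a geodesic nevertheless come within order $L^3$ of each other, because their quadratic errors agree at the midpoint. The same cancellation underlies the local criterion of~\cite{Nor}. Let $\kappa$ be the maximum of $\|\gamma'''\|$ over all unit speed geodesics $\gamma$ of $\M$, viewed as curves in $\R^n$.

\begin{lemma}\label{lem:cubic}
Let $x,y\in\M$ be at geodesic distance $L<\infty$, and let their planes have error at most $\theta$. Then
\[
2e_q(x,y)\le L+q\Bigl(\theta L+\frac{\kappa L^3}{12}\Bigr).
\]
\end{lemma}
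\begin{proof}
Let $\gamma\colon[0,L]\to\M$ be a shortest geodesic from $x$ to $y$. Put $u=\frac L2\gamma'(0)\in T_x$ and $v=\frac L2\gamma'(L)\in T_y$. Integrating by parts twice gives
\begin{equation}\label{eq:trap}
r:=y-x-u-v=-\frac12\int_0^Ls(L-s)\gamma'''(s)\,ds,
\end{equation}
so $\|r\|\le\kappa L^3/12$. The point $z=x+u+r/2=y-v-r/2$ satisfies
\[
\|z-x\|_{V_x,q}\le\|u\|+q\dist(u,V_x)+\frac q2\|r\|\le\frac L2+\frac{q\theta L}2+\frac{q\kappa L^3}{24}.
\]
The same bound holds at $y$.
\end{proof}

\subsection{Reconstruction with Thin Ellipsoids}

\begin{theorem}\label{thm:recon}
For every embedding there is $\eps_0>0$ with the following property. If $X$ is an $(h,\theta)$-sample and
\[
20h\le\eps\le\eps_0,\qquad q\Bigl(\theta+\frac{\kappa\eps^2}3\Bigr)\le\frac1{50},
\]
then $E^q_\eps(X)$ is homotopy equivalent to $\M$.
\end{theorem}

For $\theta=0$ the normal semi-axes can be as small as $\frac{50}3\kappa\eps^3$. In a direction of nonzero normal curvature, $\M$ leaves such an ellipsoid after a distance of order $\eps^{3/2}$, far below the permitted sample spacing.

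We use the following quantitative form of Latschev's theorem.

\begin{theorem}[{\cite[Theorem~3.7 with $\zeta=1/14$]{Maj}}]\label{thm:majhi}
For a closed connected Riemannian manifold $\mathcal N$ there is $r_0>0$ such that the following holds. If $S$ is a compact metric space and $14\,d_{GH}(\mathcal N,S)<s<\frac78r_0$, then the complex of finite subsets of $S$ of diameter less than $s$ is homotopy equivalent to $\mathcal N$.
\end{theorem}

Lemma~\ref{lem:cubic} places $E^q_\eps(X)$ between two Rips complexes of nearly equal scales. Attali, Lieutier and Salinas~\cite{ALS} observed that such flag complexes still reconstruct. We obtain the version we need by changing the metric.

\begin{proof}[Proof of Theorem~\ref{thm:recon}]
Write $L(x,y)$ for geodesic distance. Choose $\eps_0$ so that $\|x-y\|\le2\eps_0$ implies $L(x,y)\le1.01\|x-y\|$, and so that $3\eps_0<r_0$ for each component of $\M$. Distinct components are then more than $2\eps_0$ apart, so we may assume that $\M$ is connected.

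Put $\delta=\eps/25$. If $\{x,y\}$ is an edge, then $\|x-y\|\le2\eps$ and so $L(x,y)<2\eps+\delta$. If $L(x,y)\le2\eps-\delta$, then Lemma~\ref{lem:cubic} gives $2e_q(x,y)\le1.02\cdot1.96\,\eps<2\eps$, so $\{x,y\}$ is an edge. For distinct $x,y\in X$ define
\[
\rho(x,y)=L(x,y)+\begin{cases}2\delta&\text{if $\{x,y\}$ is an edge,}\\4\delta&\text{otherwise.}\end{cases}
\]
The second summand satisfies the triangle inequality, so $\rho$ is a metric. The edges of $E^q_\eps(X)$ are exactly the pairs with $\rho<s$, where $s=2\eps+3\delta=2.12\,\eps$. Moreover,
\[
d_{GH}\bigl(\M,(X,\rho)\bigr)\le1.01h+2\delta<0.14\,\eps<s/14,\qquad s<\tfrac78r_0.
\]
Theorem~\ref{thm:majhi} now applies.
\end{proof}

\section{Death Times of True Classes}\label{sec:death}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $0\le j\le m<n$.
\begin{enumerate}
\item[(a)] Suppose $n+j>4m$. For every closed $m$-manifold $\M$ and a generic embedding in $\R^n$, there is $c>0$ such that $d_q(\alpha)\ge cq$ for all $q\ge1$ and all nonzero $\alpha\in H_j(\M)$.
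\item[(b)] Suppose $n+j\le4m$. There are a closed $m$-manifold $\M$, a nonzero class $\alpha\in H_j(\M)$ and a nonempty open set of embeddings in $\R^n$ for which $\sup_qd_q(\alpha)<\infty$.
\item[(c)] Suppose $n\le2m$. For every closed $m$-manifold $\M$ and a generic embedding in $\R^n$, we have $\sup_qd_q(\alpha)<\infty$ for all $\alpha\in H_j(\M)$. If $n=m+1$, this holds for every embedding.
\end{enumerate}
\end{theorem}

In (b) the manifold can be taken connected if $0<j<m$ or $j=m=1$. We begin with (c) and (b), since they show what the proof of (a) has to exclude.

\subsection{Obstructions to Linear Growth}

If two tangent spaces intersect, their edge appears at a bounded scale, however flat the ellipsoids are. We describe two ways in which such edges kill homology.

\subsubsection{Common Neighbors in Low Codimension}

For $m$-planes $V,W$ let $\lambda(V,W)$ be the smallest eigenvalue of $P_V+P_W$. It is positive exactly when $V+W=\R^n$. Suppose $\lambda(V_x,V_y)>0$, and solve $(P_{V_x}+P_{V_y})u=y-x$. The point $x+P_{V_x}u=y-P_{V_y}u$ lies on both affine planes, and
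\[
\|P_{V_x}u\|^2+\|P_{V_y}u\|^2=\langle u,y-x\rangle\le\|x-y\|^2/\lambda(V_x,V_y).
\]
Therefore
\begin{equation}\label{eq:transverse}
e_q(x,y)\le\diam(\M)\,\lambda(V_x,V_y)^{-1/2}\qquad\text{for all }q.
\end{equation}
For $r\ge1$ define
\[
\lambda_r=\min_{V_1,\dots,V_r}\ \max_{y\in\M}\ \min_{1\le i\le r}\lambda(T_y,V_i),
\]
where the $V_i$ range over all $m$-planes. By Proposition~\ref{prop:genlow}, $\lambda_r>0$ for a generic embedding if $n\le2m$, and for every embedding if $n=m+1$.

The next lemma is known; see Meshulam~\cite{Mes} and Kahle~\cite{Kah}. We include its short proof.

\begin{lemma}\label{lem:stars}
A finite flag complex in which every set of at most $2j+2$ vertices lies in the closed star of some vertex is $j$-connected.
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=-1$, hypothesis and conclusion both say that the complex is nonempty. For $j\ge0$, cover the complex by its closed vertex stars, which are contractible full subcomplexes. Consider the intersection of $t$ of them, where $2\le t\le j+2$. Take at most $2j+2-t$ of its vertices and add the $t$ centers. All these vertices lie in the star of one vertex, and that vertex belongs to the intersection. Since $2j+2-t\ge2(j-t+1)+2$, the intersection is $(j-t+1)$-connected by induction. Under this condition, the nerve theorem~\cite[Theorem~10.6]{Bjo} says that the complex is $j$-connected if the nerve is. Any $2j+2$ stars meet, so the nerve has a complete $(2j+1)$-skeleton and is $j$-connected.
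\end{proof}

\begin{proposition}\label{prop:saturate}
Suppose $\lambda_{2j+2}>0$. There are $h_0,\theta_0>0$ such that $E^q_\eps(X)$ is $j$-connected whenever $X$ is an $(h_0,\theta_0)$-sample or $X=\M$, $q\ge1$, and
\[
\eps\ge\diam(\M)\sqrt{2/\lambda_{2j+2}}.
\]
\end{proposition}
\begin{proof}
Put $r=2j+2$. Choose $h_0,\theta_0$ so small that each $y\in\M$ has a sample point $y'$ with $\|P_{V_{y'}}-P_{T_y}\|\le\lambda_r/2$. Given $x_1,\dots,x_r\in X$, take $y$ with $\lambda(T_y,V_{x_i})\ge\lambda_r$ for all $i$. Then $\lambda(V_{y'},V_{x_i})\ge\lambda_r/2$, so by \eqref{eq:transverse} all the $x_i$ lie in the star of $y'$. Lemma~\ref{lem:stars} gives the claim for samples. Every finite subset of $\M$ is contained in an $(h_0,0)$-sample, which gives the claim for $X=\M$.
\end{proof}

This proves Theorem~\ref{thm:main}(c).

\subsubsection{Cycles Paired by Their Tangent Spaces}

When $n>2m$, two planes in general position are disjoint. A family of intersecting pairs can still be stable under perturbation. For a smooth map $f\colon\M\to\R^n$, which need not be an embedding, define
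\[
\Phi_f\colon T\M\times T\M\to\R^n,\qquad\Phi_f\bigl((x,a),(y,b)\bigr)=f(x)+Df_xa-f(y)-Df_yb.
\]

\begin{lemma}[Stable Pairings]\label{lem:pair}
Let $W$ be a closed oriented $j$-manifold and $s\colon W\to T\M\times T\M$ a smooth map, with base point maps $g_+,g_-\colon W\to\M$. Suppose that $\Phi_f\circ s=0$ and that $\Phi_f$ is a submersion at each point of $s(W)$. Then $\alpha=(g_+)_*[W]-(g_-)_*[W]$ satisfies $\sup_qd_q(\alpha)<\infty$ for every embedding $\tilde f$ sufficiently $C^2$-close to $f$.
\end{lemma}
\begin{proof}
Fix a Riemannian metric on $T\M\times T\M$. Let $A_w$ be the right inverse of $D\Phi_f$ at $s(w)$ whose image is orthogonal to the kernel. Consider
\[
\Psi_w(\xi)=\xi-\Phi_{\tilde f}\bigl(\exp_{s(w)}A_w\xi\bigr),\qquad\xi\in\R^n.
\]
For $\tilde f=f$, both $\Psi_w$ and its derivative vanish at $0$. As $W$ is compact, there is a small closed ball about $0$ that every $\Psi_w$ maps into itself with Lipschitz constant at most $1/2$, for all $\tilde f$ near $f$. The fixed points depend continuously on $w$. They give a map $\tilde s$ homotopic to $s$ with $\Phi_{\tilde f}\circ\tilde s=0$.

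Let $\tilde g_\pm$ be the base point maps of $\tilde s$. The affine tangent spaces of $\tilde f$ at $\tilde g_+(w)$ and $\tilde g_-(w)$ share a point that depends continuously on $w$. Hence there is $R$ with $e_q(\tilde g_+(w),\tilde g_-(w))\le R$ for all $w$ and all $q$.

Fix $q$ and $\eps>R$, and represent $[W]$ by a cycle of sufficiently small simplices. By uniform continuity of $e_q$, the set $\tilde g_+(\sigma)\cup\tilde g_-(\sigma)$ is a simplex of $E^q_\eps(\M)$ for each vertex list $\sigma$ of this cycle. Contiguity gives $\iota^q_\eps(\alpha)=0$. Thus $d_q(\alpha)\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $n\le2m$, apply (c) to the torus $\TT^m$, or to two copies of it if $j=0$. These embed in $\R^{m+1}$. So assume $2m+1\le n\le4m-j$. We take a product of two kinds of blocks.

The first block consists of two closed curves in $\R^3$ that are paired along their whole length. We need a closed curve $\gamma$ with $\gamma',\gamma'',\gamma'''$ everywhere independent. Let $N$ be a large integer, and put $p=(\cos t,\sin t,0)$, $k=(0,0,1)$ and
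\[
u=\cos(Nt)\,p+\sin(Nt)\,k,\qquad w=-\sin(Nt)\,p+\cos(Nt)\,k,\qquad\gamma=p+u/N.
\]
Up to errors $O(1/N)$, the vectors $\gamma'$, $\gamma''/N$, $\gamma'''/N^2$ equal $p'+w$, $-u$, $-w$. They are independent because $p',u,w$ are orthonormal. Now set $\gamma_\pm=\gamma\pm\gamma'$. Since $\gamma_+-\gamma_+'=\gamma-\gamma''=\gamma_-+\gamma_-'$, the map
\[
(t,a,t',b)\mapsto\gamma_+(t)+a\gamma_+'(t)-\gamma_-(t')-b\gamma_-'(t')
\]
vanishes at $(t,-1,t,1)$ for every $t$. Its partial derivatives there in $a$, $b$ and $t$ are
\[
\gamma'+\gamma'',\qquad\gamma''-\gamma',\qquad\gamma'-\gamma''',
\]
and these span $\R^3$.

The second block consists of two circles in $\R^4$ that are paired at one point:
\[
\zeta_+(t)=(1+\sin t,\,1-\cos t,\,0,\,0),\qquad\zeta_-(t)=(0,\,0,\,1+\sin t,\,1-\cos t).
\]
The corresponding map vanishes at $(t,a,t',b)=(0,-1,0,-1)$. Up to sign, its four partial derivatives there are $\zeta_\pm'(0)$ and $\zeta_\pm'(0)-\zeta_\pm''(0)$, and these span $\R^4$.

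Let $\M=\TT^m_+\sqcup\TT^m_-$, and define $F\colon\M\to\R^{3j}\times\R^{4(m-j)}=\R^{4m-j}$ on $\TT^m_\pm$ by
\[
F(t_1,\dots,t_m)=\bigl(\gamma_\pm(t_1),\dots,\gamma_\pm(t_j),\zeta_\pm(t_{j+1}),\dots,\zeta_\pm(t_m)\bigr).
\]
Over $\TT^m_+\times\TT^m_-$, the map $\Phi_F$ is the product of the $m$ block maps. The zeros found above therefore give a map $s$ from $W=\TT^j$ along which $\Phi_F$ vanishes and is a submersion. Its base point maps are the inclusions of $\TT^j\times\{0\}$ into the two tori, so $\alpha\ne0$.

Let $f$ be $F$ followed by a linear surjection onto $\R^n$. The hypotheses of Lemma~\ref{lem:pair} still hold for $f$. Since $n\ge2m+1$, embeddings are open and dense among smooth maps by Whitney's theorem. Those near $f$ form the required open set.

If $0<j<m$, form the connected sum of the two tori away from the two copies of $\TT^j\times\{0\}$, and extend $f$ smoothly over the neck. The hypotheses of the lemma are unaffected, and $\alpha$ remains nonzero. A connected example for $j=m=1$ and $n=3$ is given in Proposition~\ref{prop:curves}.
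\end{proof}

\subsection{Proof of Linear Growth}

The proof of (a) has two steps. We first show that, up to a scale linear in $q$, all edges stay near the set of pairs whose tangent spaces are not skew. We then show that the chords joining these pairs form a set too thin to fill a $j$-cycle.

Two affine $m$-planes are \define{skew} if their closures in $\R\mathrm P^n$ are disjoint. Equivalently, they do not meet and contain no parallel lines. For an embedding $f$ let
\[
Z_f=\{(x,y)\in\M\times\M\mid\text{the affine tangent spaces at $x$ and $y$ are not skew}\}.
\]
This set is closed and symmetric, and it contains $\Delta$.

\begin{definition}
An embedding $f$ is \define{$j$-protected} if there is a symmetric open set $U\supset Z_f$ such that $\iota_U$ is injective on $H_j(\M)$.
\end{definition}

\subsubsection{Edges Stay Near Non-Skew Pairs}

\begin{lemma}\label{lem:near}
Let $U\supset Z_f$ be open. There are $c,\theta_0>0$ such that $e_q(x,y)>cq$ for all $q\ge1$, all $(x,y)\notin U$, and all planes $V_x,V_y$ with error at most $\theta_0$. Moreover, $Z_{\tilde f}\subset U$ for all embeddings $\tilde f$ sufficiently $C^1$-close to $f$.
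\end{lemma}
\begin{proof}
Skew pairs form an open set among all pairs of affine $m$-planes. On this set, $\dist(x+V_x,y+V_y)$ is the distance from $x-y$ to the $2m$-plane $V_x+V_y$, so it is positive and continuous. The pairs of tangent spaces over the complement of $U$ form a compact set of skew pairs. On some neighborhood of this compact set, all pairs are skew and their distance exceeds a constant $2c>0$. This gives the second claim, and with \eqref{eq:basic} it gives the first.
\end{proof}

\begin{corollary}\label{cor:protected}
The $j$-protected embeddings form an open set. Each of them admits $c>0$ with $d_q(\alpha)\ge cq$ for all $q\ge1$ and all nonzero $\alpha\in H_j(\M)$.
\end{corollary}
\begin{proof}
The same $U$ works for nearby embeddings, because $\iota_U$ does not depend on the embedding. Since $E^q_{cq}(\M)\subset\Cl(U)$, the injective map $\iota_U$ factors through $\iota^q_{cq}$.
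\end{proof}

\subsubsection{Thin Sets of Chords Do Not Fill Cycles}

We map the flag complex linearly into $\R^n$, as in the shadow construction of~\cite{CdSEG}. Using \v{C}ech cohomology lets us avoid any analysis of how $Z_f$ accumulates on the diagonal.

\begin{proposition}\label{prop:thin}
Suppose that $Z_f\setminus\Delta$ is a finite union of smooth submanifolds of dimension at most $j-1$ (so it is empty if $j=0$). Suppose also that no three distinct points have all their pairs in $Z_f$. Then $f$ is $j$-protected.
\end{proposition}
\begin{proof}
Let $K\subset\R^n$ be the union of the segments $[x,y]$ over $(x,y)\in Z_f$. It is compact and contains $\M$. The set $K\setminus\M$ lies in finitely many smooth images of manifolds of dimension at most $j$, so its $(j+1)$-dimensional Hausdorff measure is zero. By Szpilrajn's theorem~\cite[Chapter~VII]{HW}, its topological dimension is at most $j$. The compact metrizable space $K/\M$ has only one further point, so its dimension is also at most $j$. Hence $\check H^{j+1}(K,\M)=0$, and the restriction $\check H^j(K)\to H^j(\M)$ is onto.

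The group $\check H^j(K)$ is the direct limit of $H^j(O)$ over the open neighborhoods $O$ of $K$ in $\R^n$. Since $H^j(\M)$ is finite-dimensional, there is one $O$ for which $H^j(O)\to H^j(\M)$ is onto. Dually, $H_j(\M)\to H_j(O)$ is injective.

Let $U_i$ be the open $1/i$-neighborhood of $Z_f$ in $\M\times\M$. We claim that for some $i$, every simplex of $\Cl(U_i)$ has its convex hull in $O$. Otherwise choose for each $i$ a simplex $\sigma_i$ for which this fails. A subsequence converges in the Hausdorff metric to a compact set $S\subset\M$ with $S\times S\subset Z_f$. By hypothesis $S$ has at most two points, so its convex hull lies in $K$. The convex hulls of the $\sigma_i$ converge to that of $S$ along the subsequence, so they eventually lie in $O$. This contradiction proves the claim.

For such an $i$, extending the inclusion of the vertices linearly defines a map $\ell\colon|\Cl(U_i)|\to O$. A sufficiently small singular simplex of $\M$ is homotopic in $O$ to the affine simplex with the same vertices, by a straight line homotopy that is compatible with faces. Thus $\ell_*\circ\iota_{U_i}$ is the injective map $H_j(\M)\to H_j(O)$. It follows that $\iota_{U_i}$ is injective.
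\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
From $n+j>4m$ and $j\le m$ we get $n>3m$ and $4m-n\le j-1$. By Proposition~\ref{prop:genhigh}, a dense set of embeddings satisfies the hypotheses of Proposition~\ref{prop:thin}. So the $j$-protected embeddings are dense. By Corollary~\ref{cor:protected} they are open and have linear growth.
\end{proof}

\subsection{Closed Curves in Three-Space}

For closed curves, Theorem~\ref{thm:main} gives bounded growth in the plane and generic linear growth for $n\ge4$. In the remaining dimension neither behavior is generic.

\begin{proposition}\label{prop:curves}
Let $\alpha$ be the fundamental class of $S^1=\R/2\pi\mathbb Z$, and put
\[
f_0(t)=\bigl(\sin t,\ (1-\cos t)\cos t,\ (1-\cos t)\sin t\bigr),\qquad f_1(t)=(\cos t,\ \sin t,\ \cos3t).
\]
Then $d_q(\alpha)$ grows linearly in $q$ for every curve $C^1$-close to $f_0$, and it is bounded for every curve $C^2$-close to $f_1$.
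\end{proposition}
\begin{proof}
The last two coordinates of $f_0$ have polar radius $1-\cos t$ and polar angle $t$. Also $f_0(0)=0$ and $f_0'(0)=(1,0,0)$. So $f_0$ is an embedding, and
\[
\det\bigl(f_0'(0),f_0(t),f_0'(t)\bigr)=(1-\cos t)^2.
\]
Hence the tangent line at $0$ is skew to all the others. The first three derivatives at $0$ are $(1,0,0)$, $(0,1,0)$ and $(-1,0,3)$. They are independent, so tangent lines at distinct points near $0$ are skew~\cite[Theorem~2.1]{Nor}. Since $Z_{f_0}$ is closed, there is a short arc $I=[-2\eta,2\eta]$ with $Z_{f_0}\cap(I\times S^1)\subset\Delta$.

Let $U$ consist of the pairs at circular distance less than $\eta$ and the pairs with both points outside $I$. It is open and contains $Z_{f_0}$. Let $\chi$ be the indicator function of $[0,2\eta]$. Define a $1$-cochain on $\Cl(U)$ by $\omega(s,t)=\chi(t)-\chi(s)$ if $s,t\in I$, and by $\omega(s,t)=0$ otherwise. An edge with $\omega\ne0$ has both ends in $(-\eta,\eta)$, so every triangle containing it lies in $I$. Thus $\omega$ is a cocycle. It takes the value $1$ on $\iota_U(\alpha)$, so $f_0$ is $1$-protected and Corollary~\ref{cor:protected} applies.

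Now let $f$ be $C^2$-close to $f_1$. Its horizontal projection $\bar f$ is a strictly convex curve. We first bound $e_q(s,t)$ for $s\ne t$ at circular distance at most $3\pi/4$ with coplanar tangent lines. The tangent of $\bar f$ turns by at most $5\pi/6$ between $s$ and $t$. So the two projected tangent lines form a triangle with the chord, with apex angle at least $\pi/6$. By the law of sines, its sides are at most twice as long as the chord. The tangent lines in space are coplanar and not parallel, so they meet over the apex. Their slopes are bounded. Hence $e_q(s,t)\le R$ for a constant $R$ independent of $s$, $t$ and $q$.

Next consider $s,t$ at circular distance at least $3\pi/4$. Each of the two open arcs between them contains one of the minima $\pi/3,\pi,5\pi/3$ of $\cos3t$; call these $u$ and $v$. The projected chords $st$ and $uv$ cross, and $s,t$ are not both minima. So the segment $[f_1(s),f_1(t)]$ passes strictly above $[f_1(u),f_1(v)]$. This condition is open, and the set of such pairs $(s,t)$ is compact. Therefore, for $f$ near $f_1$, every such segment $[f(s),f(t)]$ passes strictly above a segment joining two of $f(\pi/3),f(\pi),f(5\pi/3)$.

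Let $X_N$ consist of the multiples of $2\pi/N$, where $6$ divides $N$. Triangulate the lower faces of the convex hull of $f(X_N)$ without new vertices. The result is a disc bounded by the polygon on $X_N$. By the previous paragraph, all its edges have circular length less than $3\pi/4$. Each edge lies in a plane that has $f(X_N)$ on one side. If edges converge to a pair $(s,t)$ as $N\to\infty$, a limit of these planes supports the whole curve at $f(s)$ and $f(t)$, and so contains both tangent lines. Hence $e_q(s,t)\le R$. Fix $q$ and $\eps>R$. By compactness and continuity, the disc lies in $E^q_\eps(S^1)$ for large $N$, and its boundary represents $\iota^q_\eps(\alpha)$. Thus $d_q(\alpha)\le R$.
\end{proof}

\section{Ellipsoid Barcodes of Samples Compared to Rips Barcodes}\label{sec:samples}

The estimates for births and deaths combine into a statement about finite samples. The sampling conditions do not depend on $q$.

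\begin{theorem}\label{thm:bars}
Let the embedding be $j$-protected, as it is generically when $n+j>4m$. There are $c,C,h_0,\theta_0>0$ such that the following holds for all $h\le h_0$, $\theta\le\theta_0$ and $q\ge1$. The degree $j$ ellipsoid barcode of every $(h,\theta)$-sample has at least $\beta_j$ bars containing the interval
\[
\bigl[\,C(h+qh\theta+qh^3),\ cq\,\bigr].
\]
\end{theorem}
\begin{proof}
Take $U$ from the definition of $j$-protected, and $c,\theta_0$ from Lemma~\ref{lem:near}. Choose $h_0$ so small that, for $h\le h_0$, pairs at distance at most $3h$ lie in $U$ and have geodesic distance at most $4h$. Lemma~\ref{lem:cubic} gives $b_q(X)\le b:=C(h+qh\theta+qh^3)$. After decreasing $h_0$ we have $b\le cq$ for all $q\ge1$. By Lemmas~\ref{lem:sample} and~\ref{lem:near}, the composite
\[
H_j(\M)\to H_j(E^q_b(X))\to H_j(E^q_{cq}(X))\to H_j(\Cl(U))
\]
is the injective map $\iota_U$. So the middle map has rank at least $\beta_j$. This rank is the number of bars containing $[b,cq]$.
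\end{proof}

For $q\ge1/(\theta+h^2)$, the ratio of the two endpoints is at least a constant times $1/(h\theta+h^3)$. Estimated planes with $\theta=O(h)$ therefore give a ratio at least of order $h^{-2}$. This is the accuracy that local PCA attains, with high probability, on $N$ uniform random points at the scale $h\asymp(\log N/N)^{1/m}$~\cite{AL}.

With exact tangent spaces we can compare the dimension ranges directly. For $1\le j\le m$ let $S_q(X)$ be the largest death-to-birth ratio of a bar of degree $j$. Thus $S_1(X)$ belongs to the Rips barcode.

\begin{corollary}\label{cor:ratio}
Let $\beta_j>0$, let the embedding be generic, and let $X$ be an $h$-net with $h$ sufficiently small. Then $S_1(X)\le\diam(\M)/h$, and
\[
\sup_qS_q(X)\le Ch^{-1}\ \text{ if }n\le2m,\qquad\sup_qS_q(X)\ge ch^{-3}\ \text{ if }n+j>4m.
\]
If $n>4m$, then also $\sup_qS_q(X)\le Ch^{-3}$.
\end{corollary}
\begin{proof}
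By \eqref{eq:basic}, no bar is born before $h/2$, and none survives past $q\diam(\M)/2$. This bounds $S_1$. For $n\le2m$, Propositions~\ref{prop:saturate} and~\ref{prop:genlow} bound all deaths by a constant. The lower bound is Theorem~\ref{thm:bars} with $\theta=0$ and $q=h^{-2}$. For $n>4m$, Proposition~\ref{prop:genskew} and \eqref{eq:basic} show that no edge appears before a constant times $qh^3$.
\end{proof}

\begin{remark}\label{rem:sharp}
The last argument also shows that the exponent in Theorem~\ref{thm:recon} is optimal. Take a generic embedding with $n>4m$ and an $\eps/20$-net $X$. Then $E^q_\eps(X)$ has no edges once $q\eps^2$ exceeds a constant.
\end{remark}

\begin{remark}
A longer bar need not carry new information. Put $\phi_q(r)=r+qr^3$. For a generic embedding with $n>4m$ and exact tangent spaces, Lemma~\ref{lem:cubic}, Proposition~\ref{prop:genskew} and \eqref{eq:basic} give
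\[
c\,\phi_q(\|x-y\|)\le e_q(x,y)\le C\phi_q(\|x-y\|).
\]
Since $\phi_q(tr)\ge t\phi_q(r)$ for $t\ge1$, there is a constant $\Lambda$, independent of $q$, with
\[
R_{r/\Lambda}(X)\subset E^q_{\phi_q(r)}(X)\subset R_{\Lambda r}(X).
\]
Up to a bounded factor, flattening is then a cubic reparametrization of the Rips filtration. This can fail for $3m<n\le4m$. There, parts (a) and (b) of Theorem~\ref{thm:main} give an open set of embeddings on which a class of degree $4m-n$ has bounded death time, while all nonzero classes of higher degree have linear growth.
\end{remark}

\section{Conclusion and Future Directions}

We have shown that the effect of the axis ratio on the true bars depends on the codimension.
\begin{itemize}
\item For $n\le2m$, which includes plane curves and surfaces in $\R^3$, flattening generically postpones deaths by at most a bounded factor. The factor depends on the shape, so this is consistent with the gains reported in~\cite{CKMRZ}.
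\item Generic linear growth in degree $j$ holds for all closed $m$-manifolds exactly when $n+j>4m$.
\item In that range, $q$ can be taken of order $1/(\theta+h^2)$ while the true classes are still born at a scale $O(h)$.
\end{itemize}

Some questions in the range $2m<n\le4m-j$ remain open. For $j=m\ge2$ our examples there have two components, and we have not determined the threshold for an individual manifold such as $S^m$. Apart from closed curves, we have not determined the least $n$ for which linear growth occurs on some open set of embeddings. Finally, we do not know whether $d_q$ can be unbounded and sublinear on an open set.

\section{Statement of AI Use}

This paper, including its proofs, was written by Claude, an AI model. It relies on no numerical experiments.

\section{Appendix}

We prove the three general position statements used above.

\begin{proposition}\label{prop:genlow}
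Let $r\ge1$. If $n\le2m$, then $\lambda_r>0$ for a generic embedding. If $n=m+1$, then $\lambda_r>0$ for every embedding.
\end{proposition}
\begin{proof}
By compactness, $\lambda_r>0$ exactly when for all $V_1,\dots,V_r$ there is $y$ with $T_y+V_i=\R^n$ for every $i$. If $n=m+1$, every hyperplane occurs as some $T_y$, at a maximum of the corresponding height function. We choose one that differs from all the $V_i$.

In general, $\lambda_r$ is continuous in the $C^1$ topology, so only density needs a proof. Let $G$ be the Grassmannian of $m$-planes in $\R^n$, and let $g=\dim G$. Since $n\le2m$, for fixed $V$ the planes $W$ with $V+W\ne\R^n$ form a proper algebraic subset of $G$. Call a tuple in $G^{g+1}$ bad if some $V$ is transverse to none of its members. The bad tuples form a semialgebraic set of dimension at most
\[
g+(g+1)(g-1)<(g+1)g,
\]
so they are nowhere dense. Choose $rg+1$ distinct points of $\M$. Their tangent planes can be perturbed independently, so an arbitrarily small perturbation ensures that no $g+1$ of them form a bad tuple. Each $V_i$ then fails to be transverse to at most $g$ of these planes. At least one plane is transverse to all the $V_i$.
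\end{proof}

\begin{proposition}\label{prop:genhigh}
Let $n>3m$. For a dense set of embeddings $f$, the set $Z_f\setminus\Delta$ is a finite union of smooth submanifolds of dimension at most $4m-n$, and no three distinct points have all their pairs in $Z_f$.
\end{proposition}
\begin{proof}
Let $\hat G$ be the manifold of projective $m$-planes in $\R\mathrm P^n$. Let $\Sigma_2\subset\hat G^2$ and $\Sigma_3\subset\hat G^3$ consist of the tuples whose members meet pairwise. These sets are semialgebraic, so they are finite unions of smooth submanifolds.

The planes through a given point have codimension $n-m$ in $\hat G$. Those through two given distinct points have codimension $2(n-m)$. Letting the common point vary gives
\[
\codim\Sigma_2\ge2(n-m)-n=n-2m.
\]
For a triple in $\Sigma_3$, choose a point in each pairwise intersection. If two of these points coincide, all three planes share a point. Otherwise each plane contains two of three distinct points. Hence
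\[
\codim\Sigma_3\ge\min\bigl\{3(n-m)-n,\ 6(n-m)-3n\bigr\}>3m,
\]
where we used $n>3m$.

Sending a $1$-jet of an immersion to the closure of its affine tangent space is a submersion into $\hat G$. Indeed, this map is equivariant under the affine group, which acts transitively on the open set of affine planes. So for $k=2,3$, the strata of $\Sigma_k$ pull back to submanifolds of the same codimension in the space of $k$-tuples of $1$-jets at distinct points. By the multijet transversality theorem~\cite[Theorem~II.4.13]{GG}, the multijet extensions of a residual set of maps are transverse to all of them. For an embedding in this set, $Z_f\setminus\Delta$ is a finite union of submanifolds of dimension at most $2m-(n-2m)$. The triples of distinct points form a manifold of dimension $3m$, so they avoid $\Sigma_3$.
\end{proof}

The last statement is a quantitative form of results in~\cite{GT,Nor}.

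\begin{proposition}\label{prop:genskew}
Let $n>4m$. For a generic embedding there is $c>0$ such that $\dist(x+T_x,y+T_y)\ge c\|x-y\|^3$ for all $x,y\in\M$.
\end{proposition}
\begin{proof}
In a convex coordinate patch write $y=x+tv$ with $\|v\|=1$ and $t>0$. Following Norfolk, consider the $n\times(2m+1)$ matrix
\[
B=\Bigl(Df_x,\ \ \frac{Df_y-Df_x}t,\ \ \frac{6t(Df_x+Df_y)v-12(f(y)-f(x))}{t^3}\Bigr).
\]
Its middle block is $\int_0^1D^2f_{x+stv}(v,\cdot)\,ds$. As in \eqref{eq:trap}, its last column is $6\int_0^1s(1-s)D^3f_{x+stv}(v,v,v)\,ds$. So $B$ extends to $t=0$, continuously in $(x,v,t)$ and in $f\in C^3$, with value
\[
\bigl(Df_x,\ D^2f_x(v,\cdot),\ D^3f_x(v,v,v)\bigr).
\]
For $n\ge4m$, this limit has rank $2m+1$ for all $x$ and $v$ on an open dense set of maps~\cite[Corollary~4.2.1]{Nor}.

Fix an embedding in that set, and cover $\M$ by the interiors of finitely many compact convex patches. For small $t$, the last column of $B$ stays a definite distance from the span $T_x+T_y$ of the other columns. That distance is $12t^{-3}$ times the distance between the two affine tangent spaces. This proves the estimate near $\Delta$. If also $Z_f=\Delta$, it follows on the rest of $\M\times\M$ by compactness, as in Lemma~\ref{lem:near}.

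The condition $Z_f=\Delta$ is dense by Proposition~\ref{prop:genhigh}. Together with the rank condition it is also open. Indeed, for nearby maps $B$ keeps full rank on a fixed neighborhood of $\Delta$, so distinct points there have skew tangent spaces. Lemma~\ref{lem:near} excludes non-skew pairs outside that neighborhood.
\end{proof}

\end{document}
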